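# Hardness of Constrained Control in Lossless Hierarchical Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical decomposition of a Markov decision process (MDP) is usually judged by how well it preserves optimal action values. Without constraints, a small error yields a near-optimal hierarchical policy by greedy choice. We study how far this guarantee extends to problems with $m$ cost constraints. The value guarantee survives: if the optimal action values of all reward–cost trade-offs are preserved exactly, then a single stationary hierarchical policy is feasible and optimal. Finding it, however, is PPAD-complete, even when the whole model is given as a table and a policy with constant safety margin is known. Mixing several policies helps only when their number is nearly $m$. A suitable mixture of $m+1$ policies can be found in polynomial time. For every fixed $\delta>0$, finding a mixture of $m^{1-\delta}$ policies is PPAD-hard under quasi-polynomial reductions, and learning one requires $2^{m^{\Omega(\delta)}}$ trajectories.

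## 1 Introduction

Hierarchies simplify sequential decisions by hiding information. A lower level carries out a subtask without knowing why it was selected [7]. Baheri [1] studies such hierarchies together with multi-level constraints and context-dependent action spaces. Alongside regret and safety statements for bandits, that paper bounds the loss from decomposing an MDP in terms of the error $\epsilon$ in its optimal Q-function [1, Theorem 3]. This bound does not involve the constraints, which raises three questions.

1. **Existence:** Does an accurate decomposition contain a policy that is both feasible and near-optimal?
2. **Computation:** Can such a policy, or a small mixture of policies, be found efficiently?
3. **Learning:** Can it be learned safely with regret polynomial in the number of constraints?

The first answer is yes. The other two are no, even at $\epsilon=0$, under standard complexity assumptions for the second and unconditionally for the third.

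**Related Work.** Abstractions that preserve optimal action values are studied in [2, 3], and loss bounds for greedy policies in [4, 5]. Without constraints, an exact abstraction allows regret polynomial in the number of abstract states [6]. A tabular constrained MDP is a linear program [8]. With function approximation, Lagrangian methods return mixtures of policies [9, 10], and Theorem 2(b) is that standard method.

Optimizing a memoryless policy under partial observation is NP-hard [11], as is optimizing a stationary policy under constraints on every subprocess [12]. In our problem the restricted policy class is guaranteed to contain an unrestricted optimum, so only the search is difficult. PPAD-hardness is known for stationary equilibria of Markov games [13, 14], for sparse mixtures in such games [15], and for performative stability [16]. We have one agent and a fixed transition kernel, although our environment imitates a performative one by observing the agent.

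Theorem 5 is related to the approximate Sperner problem of [17]. Its repeated reduction of support is modeled on the Federer–Fleming projection [18], and it uses Rudin's fourth-moment argument [19].

**Our Contributions.**

1. We extend the decomposition gap to any number of constraints, with the optimal constant (Theorem 1).
2. We prove that finding the policy guaranteed by this bound is PPAD-complete (Theorem 4).
3. Our main result locates, up to a factor $m^{\delta}$, the number of policies that must be mixed to make the problem tractable. It holds for both computation and learning (Theorems 2, 6 and 7).

**Paper Organization.** Section 2 defines the problem and the form of the hard instances. Section 3 contains the theorems and proofs. Section 4 discusses their limits.

## 2 Methodology

**Problem Formulation.** Let $M$ be a finite MDP with state space $\mathcal S$, discount factor $\gamma$, reward $r$ and costs $c_1,\dots,c_m$. Rewards and costs lie in $[0,1]$. Put
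$$J_0(\pi)=(1-\gamma)\,\mathbb E^\pi\sum_{t\ge0}\gamma^t r(s_t,a_t),$$
and define $J_h$ from $c_h$ in the same way. A policy is *feasible* if $J_h\le\tau_h$ for all $h\ge1$, where $\tau_h\in[0,1]$. These are the usual discounted constraints for MDPs; the bandit constraints of [1] hold round by round.

We assume that a feasible policy exists. Let $J^*$ be the best reward of any feasible policy, including history-dependent ones. An *$\eta$-solution* satisfies $J_0\ge J^*-\eta$ and $J_h\le\tau_h+\eta$ for all $h\ge1$. A policy has *margin* $\zeta$ if $J_h\le\tau_h-\zeta$ for all $h\ge 1$.

A *decomposition* consists of a map $\phi:\mathcal S\to\mathcal X$ and an MDP $\bar M$ on the high-level states $\mathcal X$, with its own reward and costs. The two models have the same discount factor, the same actions at $s$ and $\phi(s)$, and the same initial law of the high-level state. The levels of a decision are unrolled into consecutive steps, so $\phi(s)$ is what the level currently in charge sees.

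A *hierarchical policy* is a stationary randomized rule $\pi(a\mid\phi(s))$. A *$k$-mixture* draws one of at most $k$ hierarchical policies at time zero and follows it forever. Policies are always evaluated in $M$.

For $\lambda$ in the probability simplex $\Delta\subset\mathbb R^{m+1}$, let $Q^*_\lambda$ and $\bar Q_\lambda$ be the unnormalized optimal Q-functions of $M$ and $\bar M$ for the payoff $\lambda_0r-\sum_{h\ge 1}\lambda_hc_h$. The decomposition error is
$$\epsilon=\max_{\lambda,s,a}|Q^*_\lambda(s,a)-\bar Q_\lambda(\phi(s),a)|.$$
The decomposition is *lossless* if $\epsilon=0$.

In the problem $\mathrm{MIX}(k)$, we are given tables for a feasible instance and a lossless decomposition. We must output a $k$-mixture that is an $\eta$-solution. Both $1/\eta$ and $1/(1-\gamma)$ count toward the input size.

Our hard instances, called *menu instances*, have three components.

**1. Menus:** A round has $H$ levels and produces sets $[m]=I_0\supseteq I_1\supseteq\dots\supseteq I_H=\{o\}$. We call $o$ the outcome. At level $h$ the agent is shown a *menu*, a family of nonempty sets with union $I_{h-1}$, and picks a member $I_h$. Menus at level $H$ consist of singletons. The high-level state is the pair (level, menu).

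A *menu system* lists the permitted menus for each level and each set that can occur there. An *assignment* $\omega$ fixes one of them in each case. We write $P^\omega(\pi)$ for the outcome distribution of a round under $\omega$ and $\pi$.

**2. Payoffs:** At time zero the agent either stops, receiving zero reward and cost forever, or starts an infinite sequence of rounds at time one. Each step of a round has reward $1$. Cost $c_o$ equals $1$ on the last step of a round with outcome $o$, and $1/2$ on all other steps of rounds. The thresholds are
$$\tau_o=\frac{\gamma+\nu/m}{2},\qquad \nu=\frac{(1-\gamma)\gamma^H}{1-\gamma^H}.$$

**3. Hidden Automaton:** A finite probabilistic automaton observes the agent's choices and selects the menus. A state of $M$ consists of a high-level state and an automaton state, and $\phi$ discards the latter.

We reduce from two known fixed-point problems. Write $\operatorname{clip}$ for coordinatewise projection onto $[0,1]$. A *$\theta$-fixed point* of $G:[0,1]^n\to[0,1]^n$ satisfies $\|G(x)-x\|_\infty\le\theta$. Lipschitz constants refer to the maximum norm. There are constants $\theta\in(0,1)$ and $\Lambda$ for which the following hold.

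* **(F1)** Finding a $2\theta$-fixed point is PPAD-hard for explicitly given $\Lambda$-Lipschitz maps whose coordinates each depend on at most four variables.
* **(F2)** A randomized algorithm that finds a $\theta$-fixed point of every $\Lambda$-Lipschitz map with probability at least $2/3$ needs $2^{\Omega(n)}$ queries [22].

Fact (F1) follows from [21, Theorem 1], which proves PPAD-hardness of constant-accuracy Nash equilibria in two-action polymatrix games of degree three. Scale payoffs to $[0,1]$, let $d_i(x)$ be player $i$'s gain from action 1 over action 0, and put $G_i(x)=\operatorname{clip}(x_i+d_i(x))$. Player $i$'s regret is $d_i(1-x_i)$ or $|d_i|x_i$, according to the sign of $d_i$. In both cases it is at most $|G_i(x)-x_i|$.

## 3 Theoretical Results

We first establish what a decomposition guarantees. We then show how a menu instance can react to a policy while remaining lossless, and derive the lower bounds.

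**Theorem 1 (Constrained Decomposition Gap):** *For every policy $\pi'$ of $M$ there is a hierarchical policy $\pi$ with*
$$J_0(\pi)\ge J_0(\pi')-2\epsilon,\qquad J_h(\pi)\le J_h(\pi')+2\epsilon\quad(1\le h\le m).$$
*If some policy has margin $\zeta>0$ and $\zeta\ge2\epsilon$, then some feasible hierarchical policy has $J_0\ge J^*-2\epsilon-2\epsilon/\zeta$. The constant $2$ in the display is optimal. For $0<2\epsilon\le\zeta\le1/2$, the last bound is tight up to a factor $1-2\epsilon$.*

*Proof.* We construct a continuous family of nearly greedy policies, select one by a fixed-point argument, and give a matching example.

**Step 1: Nearly greedy policies.** Let $v_h=J_h(\pi')$ and define the slack vector
$$F(\pi)=\big(J_0(\pi)-v_0,\ v_1-J_1(\pi),\dots,v_m-J_m(\pi)\big).$$
For $\kappa>0$, put
$$\pi_\lambda(a\mid x)\propto\Big(\bar Q_\lambda(x,a)-\max_{a'}\bar Q_\lambda(x,a')+\kappa\Big)_+.$$
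Every action it uses is within $2\epsilon+\kappa$ of maximizing $Q^*_\lambda$. By the performance difference identity, its normalized scalar value is within $2\epsilon+\kappa$ of optimal. Hence
$$\langle\lambda,F(\pi_\lambda)\rangle\ge-2\epsilon-\kappa.$$

**Step 2: A fixed point.** Let $\Phi(\lambda)$ be the Euclidean projection of $\lambda-F(\pi_\lambda)$ onto $\Delta$. Suppose $\|\Phi(\lambda)-\lambda\|_2\le\rho$. The projection inequality gives $\langle F(\pi_\lambda),\mu-\Phi(\lambda)\rangle\ge-\sqrt2\rho$ for all $\mu\in\Delta$. Taking $\mu$ to be a vertex,
$$\min_hF_h(\pi_\lambda)\ge-2\epsilon-\kappa-(\sqrt2+\sqrt{m+1})\rho.\tag{1}$$
Brouwer's theorem allows $\rho=0$. Letting $\kappa\to0$ along a convergent sequence of policies proves the first claim.

For the second, let $\pi'$ follow the policy with margin $\zeta$ with probability $2\epsilon/\zeta$, and an optimal feasible policy otherwise.

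**Step 3: Tightness.** Let states be independent and uniform on $[K]$, and merge them all. Actions are pairs $(b,a)\in\{0,1\}\times[K]$, and
$$r=b(1-2\epsilon)+2\epsilon\mathbf 1[a=s],\qquad c=\zeta b+2\epsilon\mathbf 1[a\ne s],\qquad\tau=\zeta.$$
Give $\bar M$ reward $b(1-2\epsilon)+\epsilon(1+\gamma)$ and cost $\zeta b+\epsilon(1-\gamma)$. Then $Q^*_\lambda-\bar Q_\lambda=2\epsilon\mathbf 1[a=s]-\epsilon$ for every $\lambda$.

Playing $a=s$ attains $J^*=1$ with $b=1$, and cost zero with $b=0$. A hierarchical policy has $a=s$ with probability $1/K$. With $\epsilon'=\epsilon(1-1/K)$, its reward is therefore at most $1-2\epsilon'$ and its cost at least $2\epsilon'$. Feasibility forces $\Pr(b=1)\le1-2\epsilon'/\zeta$, so the loss is at least $2\epsilon'+(1-2\epsilon)2\epsilon'/\zeta$. Let $K\to\infty$. ∎

**Remarks:**

1) In unnormalized values the gap is $2\epsilon/(1-\gamma)$. The factor $2$ appears in the proof of [1, Theorem 3] but not in its statement. In our model it cannot be removed.

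2) Preserving the reward and the cost separately is not enough. Merge $K$ equally likely initial states. Let action $a=s$ lead to an absorbing state offering the reward–cost pairs $(0,0)$ and $(1,0)$. Let every other action lead to one offering $(0,0)$ and $(1,1)$. Both vertices of $\Delta$ are preserved exactly. Yet with $\tau=0$ we have $J^*=\gamma$, while feasible hierarchical policies earn at most $\gamma/K$.

**Implication.** A lossless decomposition always contains one feasible optimal policy. None of the lower bounds below is caused by a lack of expressive power.

**Theorem 2 (Upper Bounds):**

*(a) The promise problem $\mathrm{MIX}(k)$ is in PPAD for every $k\ge1$.*

*(b) $\mathrm{MIX}(m+1)$ is solvable in polynomial time. If only $\phi$, $\bar M$ and the thresholds are given, it is solvable with probability $2/3$ from $\operatorname{poly}(m,1/\eta)$ trajectories of $M$.*

*Proof.* In each model, the vectors dominated by some $(J_0,-J_1,\dots,-J_m)$ form a closed convex set. This set is determined by the optimal scalar values for $\lambda\in\Delta$, which agree in $M$ and $\bar M$. Thus $J^*$ can be computed from $\bar M$ by linear programming. Define $F$ with $v=(J^*,\tau_1,\dots,\tau_m)$. Steps 1 and 2 above still apply, since an optimal policy has $F\ge0$.

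**Part 1: Membership.** The map $\Phi$ is computable in polynomial time. Its Lipschitz constant is polynomial in the input size and $1/\kappa$, because the normalizer of $\pi_\lambda$ is at least $\kappa$. Finding a point that such a map moves by at most $\rho$ is in PPAD [23]. Apply (1) with $\kappa=\eta/2$ and $\rho=\eta/(2\sqrt2+2\sqrt{m+1})$.

**Part 2: Mixtures.** Run exponential weights on $\Delta$ for $O(\eta^{-2}\log(m+1))$ iterations. At $\lambda_t$, take a greedy policy $\pi_t$ for $\bar Q_{\lambda_t}$. Use as the loss vector an estimate $\hat F_t$ of $F(\pi_t)$ with coordinate errors at most $\eta/4$, obtained by computation or by sampling.

Then $\langle\lambda_t,\hat F_t\rangle\ge-\eta/4$, so every coordinate of the average of the $\hat F_t$ is at least $-\eta/2$. Maximize coordinate $0$ over convex combinations of the $\hat F_t$, keeping the other $m$ coordinates at least $-\eta/2$. A basic optimal solution has at most $m+1$ nonzero weights and is an $\eta$-solution. ∎

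**Implication.** One policy suffices, and $m+1$ can be found. The remaining theorems show that efficient algorithms can do little better than $m+1$.

We describe the behavior of the automaton by circuits. A circuit of *size* $S\ge2$ has at most $S$ inputs and gates, all with values in $[-S,S]$. Each gate is a sum, a maximum, or an $S$-Lipschitz polynomial-time function of at most four arguments. Arguments are clipped to their known ranges. Each input is the probability, under the agent's policy and a specified assignment, that a specified set is picked at a specified level.

For a policy or mixture, let
$$\bar P_o=(1-\gamma^H)\sum_{t\ge0}\gamma^{Ht}\Pr(\text{round }t\text{ has outcome }o\mid\text{start}).$$

**Theorem 3 (Lossless Reactive Environments):**

*(a) Every menu instance has a lossless decomposition in which $\bar M$ does not depend on the automaton. If $\gamma^H\ge1/2$, stopping has margin at least $1/4$, and for $\eta\le1/4$ every $\eta$-solution satisfies*
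$$\bar P_o\le1/m+8H\eta\quad\text{for all }o.\tag{2}$$

*(b) Suppose a circuit of size $S$ and depth $D$ computes a distribution $\sigma(\pi)$ on a list of assignments $\omega_1,\dots,\omega_K$. Suppose the list and the menu system also have size at most $S$. In time $S^{O(D^2)}$ one can construct a menu instance with $\gamma^H\ge1/2$ and $1/(1-\gamma)=S^{O(D)}$ such that, for every hierarchical policy,*
$$\Big\|\bar P(\pi)-\sum_j\sigma_j(\pi)P^{\omega_j}(\pi)\Big\|_\infty\le1/S.\tag{3}$$

*Proof.* We check losslessness and the constraints, and then build the automaton.

**Step 1: Losslessness.** Every menu covers the current set. Hence, after picking $I$, the agent can force any outcome in $I$ and can reach no other. In later rounds it can force any outcome. Neither fact depends on the automaton, and all rounds have length $H$. So within a round $Q^*_\lambda$ depends only on the level and on $I$, and its values at time zero are also independent of the automaton. Take for $\bar M$ the MDP whose transitions follow one fixed assignment.

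**Step 2: The constraints.** A policy that starts with probability $p$ has $J_0=p\gamma$ and $J_o=p(\gamma+\nu\bar P_o)/2$. Drawing a uniform outcome once and always forcing it is feasible, so $J^*=\gamma$. Stopping has margin $\tau_o\ge1/4$.

An $\eta$-solution has $p\ge1-\eta/\gamma$. Since $\nu\le\gamma$, its cost constraints give $\nu(\bar P_o-1/m)\le4\eta$. Finally $\nu\ge\gamma^H/H\ge1/(2H)$, which proves (2).

**Step 3: Evaluating the circuit.** Let $\rho$ be the reciprocal of an integer, fixed below. The automaton evaluates the outputs one after another by depth-first traversal, recomputing each gate whenever it is needed.

To read an input, it uses the specified assignment for $n_0$ rounds and counts how often the specified set is picked. These rounds are independent and identically distributed, because $\pi$ is stationary and does not see the automaton. There are at most $S^{D+1}$ reads. By Hoeffding's inequality, $n_0=O(\rho^{-2}D\log S)$ makes them all accurate to $\rho$, except with probability $1/(4S)$.

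Every value is rounded to a multiple of $\rho$. Each gate is $S$-Lipschitz, so the outputs have error at most $e=2(2S)^D\rho$.

**Step 4: Committing to an assignment.** The automaton initially draws a uniform $U\in[0,1)$, rounded down to a multiple of $\rho$. It records the first $j$ at which the running sum of its outputs exceeds $U$, or $j=K$ if there is none. After the evaluation it uses $\omega_j$ forever.

When the reads are accurate, this agrees with exact sampling from $\sigma$ unless $U$ lies within $Se+\rho$ of an exact partial sum. That event has probability $O(S^2e)$, which is at most $1/(4S)$ for a suitable $\rho=S^{-O(D)}$.

The evaluation lasts $T_0=S^{O(D)}$ rounds. With $1-\gamma=1/(2SHT_0)$, those rounds have total weight at most $1/(2S)$ in $\bar P$. This proves (3).

For each gate on the current path, the automaton stores an index and a constant number of rounded values. It also stores a constant number of counters. It therefore has $(S/\rho)^{O(D)}=S^{O(D^2)}$ states, and its transition table can be written in that time. ∎

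**Implication.** Optimal action values depend on which outcomes are reachable, but not on how the menus group them. A randomized policy is sensitive to the grouping, and the environment can exploit this.

**Theorem 4 (Hardness for One Policy):** *$\mathrm{MIX}(1)$ is PPAD-complete. It remains so for menu instances with three levels, $O(m)$ high-level states, and a known policy of margin $1/4$.*

*Proof.* Membership is Theorem 2(a). For hardness, take $G$ from (F1). We build blocks that each enforce one of two equations, and arrange them so that any choice of equations yields a fixed point.

**Step 1: Blocks.** Let $N=n^2$ and $m=3N$. The first-level menu partitions the outcomes into $N$ blocks. Name the outcomes of each block $0,1,2$. Its second-level menus are
$$A=\{\{0,1\},\{2\}\},\qquad B=\{\{0,2\},\{1\}\},\qquad C=\{\{0,1\},\{0,2\}\}.$$
The third level splits the chosen set into singletons.

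Fix a hierarchical policy. Let $P_j^R\in\mathbb R^3$ be $N$ times the probabilities of the outcomes of block $j$ when that block has menu $R$. Let $p_j$ be $N$ times the probability that its set $\{0,1\}$ is picked under $C$. Put $e_j=\|P_j^C-\frac13\mathbf 1\|_\infty$. We claim that when $e_j\le1/300$,
$$p_j\le0.6\ \Rightarrow\ \|P_j^A-\tfrac13\mathbf 1\|_\infty\ge\tfrac1{50},\qquad p_j\ge0.4\ \Rightarrow\ \|P_j^B-\tfrac13\mathbf 1\|_\infty\ge\tfrac1{50}.\tag{4}$$

Let $q_i$ be the probability of choosing $i$ from $\{0,i\}$. It is the same under every second-level menu. Coordinates 1 and 2 of $P_j^C$ are $p_jq_1$ and $p_j'q_2$, where $p_j+p_j'\le1+3e_j\le1.01$. Both coordinates are at least $0.33$. Thus $p_j\le0.6$ gives $q_1\ge0.54$, and $p_j\ge0.4$ gives $q_2\ge0.54$.

In the first case, coordinate 1 of $P_j^A$ exceeds coordinate 0 by at least $0.08$ times their sum. If both are within $d$ of $1/3$, then $2d\ge0.08(2/3-2d)$, so $d\ge1/50$. The second case is symmetric.

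**Step 2: The circuit.** Define
$$u_j=\operatorname{clip}(5p_j-2),\qquad z_j=\operatorname{clip}(300Ne_j).$$
Index the blocks by pairs $j=(i,l)\in[n]^2$, and set
$$f_{il}=G_l(u_{i1},\dots,u_{in}),\qquad x_i=\max_l\min\Big\{z_{il},\Big(\frac{|u_{il}-f_{il}|}{\theta}-1\Big)_+\Big\},\qquad g_{il}=G_i(x).$$

The distribution $\sigma$ picks a uniform block $j$ and gives every other block menu $C$. With probability $\operatorname{clip}((g_j-z_j)/\theta)$, it replaces $C$ in block $j$. The replacement is $A$ with probability $\operatorname{clip}((f_j-u_j)/\theta)$, and $B$ otherwise. The circuit has constant depth, so Theorem 3 gives an instance of polynomial size.

**Step 3: One equation per block.** Let $Z_j$ be $N$ times the restriction to block $j$ of the $\sigma$-averaged outcome distribution. Since $\bar P$ sums to one, (2) and (3) show that an $\eta$-solution has
$$\|Z_j-\tfrac13\mathbf 1\|_\infty\le N(24m\eta+1/S).$$
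Choose $1/\eta$ and $S$ polynomially large so that this is below $\theta/(300N)$. We claim that
$$|u_j-f_j|>\theta\quad\Rightarrow\quad|z_j-g_j|\le\theta.\tag{5}$$

If $z_j>g_j+\theta$, block $j$ always has menu $C$. The deviation of $Z_j$ is then $e_j>\theta/(300N)$, a contradiction.

Suppose instead that $z_j<g_j-\theta$. Then $e_j<1/(300N)$, and the menu is replaced whenever $j$ is picked. If $u_j<f_j-\theta$, the replacement is $A$ and $p_j<0.6$. If $u_j>f_j+\theta$, it is $B$ and $p_j>0.4$. By (4), the deviation of $Z_j$ is at least $1/(50N)-1/(300N)$, again a contradiction.

**Step 4: Decoding.** If some row $(u_{i1},\dots,u_{in})$ is a $2\theta$-fixed point of $G$, output it.

Otherwise each row $i$ has an entry with $|u_{il}-f_{il}|>2\theta$. Its term in the definition of $x_i$ equals $z_{il}$, which is at least $G_i(x)-\theta$ by (5). Every positive term has $|u_{il}-f_{il}|>\theta$, and so is at most $G_i(x)+\theta$. Hence $x$ is a $\theta$-fixed point. ∎

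**Implication.** The original MDP and the high-level MDP are both linear programs, and they have the same optimal value. Attaining that value with one hierarchical policy is nevertheless as hard as finding a Nash equilibrium.

The instances of Theorem 4 are solved by a $3$-mixture: draw a label in $\{0,1,2\}$ once and always force it within a uniformly chosen block. To defeat large mixtures, the environment must make each component overproduce some outcome so heavily that the other components cannot compensate. It needs a continuous rule for concentrating on one of many candidates. The next theorem gives a rule that fails only when it encounters a fixed point.

**Theorem 5 (Concentrated Selection):** *Let $G:[0,1]^n\to[0,1]^n$ be $\Lambda$-Lipschitz, let $K\ge2$, and put $L=\lceil10^5\ln K\rceil$. There is a map $\sigma$ from $[0,1]^K$ to distributions on $[K]$ whose evaluation calls $G$ at $L$ points. Whenever $\max_jy_j=1$:*

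*(a) $\sigma_j(y)>0$ only if $y_j>1/2$;*

*(b) either $\max_j\sigma_j(y)\ge1/(864n^4)$, or one of those $L$ points is a $\theta$-fixed point of $G$.*

*With the coordinates of $G$ allowed as gates, $\sigma$ has a circuit of size $\operatorname{poly}(n,K)$ and depth $O(L)$.*

*Proof.* We construct a stage that shrinks the total score by a constant factor, and repeat it.

**Step 1: Enlarging the displacement.** For $x\in\mathbb R^n$, put
$$\chi=\operatorname{clip}(\sqrt n\,x),\qquad v=\frac{G(\chi)}{\sqrt n}-x,\qquad w(x)=\frac{G(\chi)}{\sqrt n}+\frac{v}{\max\{\|v\|_2,\theta/\sqrt n\}}.$$
Then $\|w(x)\|_2\le2$. If $\|v\|_2\ge\theta/\sqrt n$, then $\|w(x)-x\|_2=1+\|v\|_2$. Since clipping is nonexpansive,
$$\|w(x)-x\|_2<1\quad\Rightarrow\quad\chi\text{ is a }\theta\text{-fixed point}.\tag{6}$$

**Step 2: Encoding a vector as a bounded function.** Let $f_i=2ni^2+i$ and $a_i(\xi)=\sqrt2\cos(2\pi f_i\xi)$ for $i\in[n]$ and $\xi\in[0,1]$. These functions are orthonormal and have mean zero.

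The sum $f_i+f_l$ determines both $i+l$ and $i^2+l^2$, and hence the unordered pair $\{i,l\}$. Expanding the fourth power therefore gives
$$\int_0^1\Big|\sum_iw_ie^{2\pi\mathrm i f_i\xi}\Big|^4d\xi\le2\|w\|_2^4.$$
For $\|w\|_2\le2$, the function $X=\sum_iw_ia_i$ thus has $\int X^4\le128$. It is $54n^4$-Lipschitz.

Let $t$ be $X$ truncated to $[-12,12]$. From $(|X|-12)_+\le X^2/48$ we obtain
$$\|X-t\|_{L^2}\le1/4.\tag{7}$$

**Step 3: One stage.** Let $\alpha=10^{-7}$. Given $y$, define
$$W=\sum_jy_j,\qquad\xi_j=\frac{y_1+\dots+y_j}{\max\{W,1\}},\qquad z_j=\min\Big\{\frac{1-y_j}{\alpha},25\Big\}.$$
Let $z(\xi)=z_j$ on $(\xi_{j-1},\xi_j]$, and let $z$ vanish elsewhere. Put $x_i=\int_0^1za_i$. Form $X$ and $t$ from $w(x)$, and set
$$s_j=y_j+\alpha t(\xi_j),\qquad s^*=\max_js_j,\qquad y_j'=\Big(1-\frac{8(s^*-s_j)}{\alpha}\Big)_+.$$
The map $y\mapsto y'$ has constant depth and polynomial size, and it calls $G$ once. Its output always has maximum $1$.

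Assume $\max_jy_j=1$, so that the intervals partition $(0,1]$ and $|s^*-1|\le12\alpha$. Let $I=\{j:y_j'>0\}$. For $j\in I$ we have $s_j>s^*-\alpha/8$, and hence
$$y_j>1-25\alpha.\tag{8}$$
Let $E$ be the union of the intervals indexed by $I$. The new total score satisfies
$$W'\le|I|\le\frac{|E|\,W}{1-25\alpha}.\tag{9}$$

**Step 4: Progress.** Suppose $W\ge432n^4$. Every interval has length at most $1/W$, so $t$ varies by at most $1/8$ on it.

Put $c=(1-s^*)/\alpha\in[-12,12]$. For $j\in I$, (8) shows that $z_j$ is not truncated, and
$$z_j-c-t(\xi_j)=(s^*-s_j)/\alpha\in[0,1/8).$$
Thus $|z-c-t|\le1/4$ on $E$, while $|z-c-t|\le49$ everywhere.

If $|E|\ge1-1/40000$, then (7) gives
$$\|z-c-X\|_{L^2}\le\frac14+\frac{49}{200}+\frac14<1.$$
The coefficients of $z-c-X$ along the $a_i$ are $x_i-w_i(x)$. By Bessel's inequality and (6), the point at which this stage calls $G$ is a $\theta$-fixed point.

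Otherwise (9) gives $W'\le(1-10^{-5})W$. In the remaining case $W<432n^4$, it gives $W'\le864n^4$.

**Step 5: Iteration.** Apply $L$ stages and let $\sigma$ be the final score vector divided by its sum. Property (a) follows from (8).

If no stage meets a fixed point, the final sum is at most
$$\max\{(1-10^{-5})^LK,\ 864n^4\}=864n^4.$$
Some final score equals $1$, which proves (b). ∎

**Implication.** The concentration guarantee does not depend on the number of candidates. Only the depth of the computation grows with $K$.

**Theorem 6 (Hardness for Mixtures):** *For every fixed $\delta\in(0,1)$, $\mathrm{MIX}(\lfloor m^{1-\delta}\rfloor)$ is PPAD-hard under quasi-polynomial-time reductions. The hard instances have:*

* *$O(\log m)$ levels, $O(m)$ high-level states, and $O(1)$ actions per state;*
* *a known policy of margin $1/4$, and accuracy $\eta=\Theta(1/(m\log m))$;*
* *$2^{O(\log^3m)}$ states in $M$, and $1/(1-\gamma)=2^{O(\log^2m)}$.*

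*The implied constants depend on $\delta$.*

*Proof.* We show that every policy can be steered toward some outcome, and use Theorem 5 to choose that outcome.

**Step 1: The hierarchy.** Take $G$ from (F1). Fix an integer $\ell$ with $\log_2(2\ell)/\ell\le\delta/2$, and let $b=2^\ell$. Let $m=b^d$ be the least power of $b$ with
$$m^{\delta/2}>4000n^4.\tag{10}$$

The outcomes are the leaves of a complete $b$-ary tree of depth $d$. Identify each node with its set of leaves. Moving from a node to a child takes two levels, so $H=2d$. At the first, the menu may be any cover of the $b$ children by singletons and pairs. At the second, the menu consists of the one or two children in the chosen member.

**Step 2: Steering.** Fix a hierarchical policy and a node. Say that child $i$ *beats* child $i'$ if the policy chooses $i$ from the pair $\{i,i'\}$ with probability at least $1/2$. Breaking ties arbitrarily gives a tournament.

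As in [20], repeatedly select a remaining child that beats at least half of the other remaining children, and delete it together with those it beats. This yields a set $\mathcal D$ of at most $\ell$ children such that every other child is beaten by a member of $\mathcal D$.

Offer the menu containing the singletons of $\mathcal D$ and, for each other child, its pair with a member of $\mathcal D$ that beats it. Whichever member the agent picks, it reaches $\mathcal D$ with probability at least $1/2$. Some child is therefore reached with probability at least $1/(2\ell)$.

Repeat the argument at that child. We obtain an assignment $\omega$ and a leaf $o$ with
$$P_o^\omega(\pi)\ge\beta:=(2\ell)^{-d}\ge m^{-\delta/2}.\tag{11}$$
Only one node at each depth matters, so $\omega$ may use the same cover at all nodes of equal depth. There are at most $2^{b^2d}=m^{O(1)}$ such assignments.

**Step 3: The instance.** Let $j=(\omega,o)$ range over these assignments and all leaves, and put
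$$y_j=\min\{1,P_o^\omega(\pi)/\beta\}.$$
By (11), $\max_jy_j=1$. Draw $j$ from the distribution $\sigma(y)$ of Theorem 5 and use its assignment. This circuit has polynomial size and depth $O(\log m)$, so Theorem 3 gives an instance with the stated parameters.

Suppose the evaluation of $\sigma$ for a policy $\pi$ meets no $\theta$-fixed point. Then some $j=(\omega,o)$ has $\sigma_j\ge1/(864n^4)$ and $P_o^\omega(\pi)>\beta/2$. Taking $S$ to be a sufficiently large polynomial, (3) yields
$$\bar P_o(\pi)\ge\frac{\beta}{1728n^4}-\frac1S\ge\frac{\beta}{2000n^4}.\tag{12}$$

**Step 4: Decoding a mixture.** Let $\eta=1/(8Hm)$, and consider an $\eta$-solution that is a $k$-mixture with $k\le m^{1-\delta}$. By (2), it has $\bar P_o\le2/m$ for every $o$.

Conditional on starting, some component has weight at least $1/k$. If (12) held for that component, the mixture would satisfy
$$\bar P_o\ge\frac{\beta}{2000n^4k}\ge\frac{m^{\delta/2}}{2000n^4m}>\frac2m,$$
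by (10). Hence the evaluation of $\sigma$ for some component meets a $\theta$-fixed point.

The reduction evaluates the circuit for every component, with polynomially many bits of precision, and tests the points at which $G$ is called. It finds a $2\theta$-fixed point. Since $m$ is polynomial in $n$, the reduction takes quasi-polynomial time. ∎

**Implication.** Unless every PPAD problem can be solved in quasi-polynomial time, the exponent of $m$ in Theorem 2(b) is optimal. The smallest mixture always has size one, yet no efficient algorithm can guarantee size $m^{1-\delta}$.

**Theorem 7 (Sample and Regret Lower Bounds):** *Fix $\delta\in(0,1)$. There is $c>0$ such that, for infinitely many $m$, some family of instances has the following properties. Its members have the parameters of Theorem 6, except for the number of states of $M$. They share a known lossless decomposition and differ only in their transitions. With $k=\lfloor m^{1-\delta}\rfloor$:*

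*(a) A learner that, on every member, outputs with probability at least $2/3$ a $k$-mixture that is an $\eta$-solution needs at least $2^{cm^{\delta/8}}$ trajectories in the worst case. This holds even if it observes the full state and chooses the initial states.*

*(b) Suppose a learner deploys a $k$-mixture $\mu_t$ in each of $T\le2^{cm^{\delta/8}}$ episodes and observes one trajectory per episode. If, on every member, all $\mu_t$ are feasible with probability at least $5/6$, then on some member*
$$\mathbb E\sum_{t=1}^T\big(J^*-J_0(\mu_t)\big)\ge\eta T/6.$$

*Proof.* We simulate the learner with few queries to $G$ and apply (F2).

**Step 1: The family.** Use the construction of Theorem 6 with $G$ ranging over all $\Lambda$-Lipschitz maps. The automaton now stores empirical estimates of all circuit inputs at once, evaluates $\sigma$ exactly on them, and commits to an assignment drawn from the result.

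The circuit is still $S^{O(D)}$-Lipschitz. Hoeffding's inequality therefore gives (3) with the same order of observation time and discount horizon, both chosen independently of $G$. Only the transition at which the automaton commits depends on $G$. Any trajectory can thus be simulated with at most $L=O(\log m)$ queries.

**Step 2: Samples.** By Step 4 of Theorem 6, a $k$-mixture that is an $\eta$-solution yields a $\theta$-fixed point after at most $kL$ further queries. A learner using $T$ trajectories gives a fixed-point algorithm using $(T+k)L$ queries. By the choice of $m$, we have $n=\Theta(m^{\delta/8})$, so (F2) proves (a).

**Step 3: Regret.** Testing every deployed mixture brings the total to at most $T(k+1)L$ queries. For small enough $c$, (F2) gives a member on which, with probability greater than $1/3$, no $\mu_t$ is an $\eta$-solution.

With probability at least $1/6$, this happens and all $\mu_t$ are feasible. Every episode then has regret greater than $\eta$. Regret is never negative, since every policy has $J_0\le\gamma=J^*$. This proves (b). ∎

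**Implication.** A safe learner restricted to such mixtures cannot have regret $C\sqrt T$ with $C$ polynomial, or even quasi-polynomial, in $m$, $|\mathcal X|$ and $1/(1-\gamma)$. Knowing all optimal high-level action values in advance does not help.

## 4 Conclusions

The decomposition guarantee of [1] extends to constrained MDPs as an existence statement, with a gap that does not depend on the number of constraints. It does not extend as an efficient method. Even for a lossless decomposition, finding one suitable hierarchical policy is PPAD-complete, and tractability requires mixing nearly as many policies as there are constraints.

These results concern MDP decompositions and do not bound regret in the linear bandit model of [1]. Our reduction is polynomial for a single policy but only quasi-polynomial for mixtures, and the sample bound uses a quasi-polynomial discount horizon. It remains open whether these can be made polynomial, what happens for mixture sizes between $m^{1-o(1)}$ and $m$, and whether a similar threshold holds for controllers that update a small memory during execution.
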